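\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wh}[1]{\widehat{#1}}

\title{A Coordinatewise Proof of the Error Bounds for\\ Unified Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unified transfer learning estimator $\mathcal A$-UTrans fits a target regression and its contrasts with several sources in one penalized least squares problem. This paper gives a short, self-contained proof of the $\ell_1/\ell_2$ error bounds that form the main theorem of \citet{liu2024}. Both bounds come from summing one scalar inequality over the coordinates. The argument covers every stationary point, removes the terms involving the transferring level $h$, and does not require the curvature of the loss to exceed the concavity of the penalty. As in the original proof, the constants depend on the proportions of the sample sizes. Two examples show that this dependence cannot be dropped.
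\end{abstract}

\section{Introduction}

Transfer learning uses related source data to improve estimation on a target data set. In sparse linear regression, a source is useful when its coefficient vector is close to that of the target. \citet{li2022} pools such sources, corrects the resulting bias on the target data, and establishes minimax rates. \citet{liu2024} estimates the target coefficient and all source--target contrasts at once, with a penalty that may be nonconvex. The design matrix of this estimator, $\mathcal A$-UTrans, is of the type used in the data shared Lasso \citep{gross2016}.

Theorem 2 of \citet{liu2024} states that, with probability at least $1-cp^{-1}$,
\begin{align}
\|\wh{\bm\beta}_0-\bm\beta_0\|_2&\lesssim \Big(\frac{s\log p}{n}\Big)^{1/2}+\Big(\frac{\log p}{n}\Big)^{1/4}h^{1/2},\label{eq:liu2}\\
\|\wh{\bm\beta}_0-\bm\beta_0\|_1&\lesssim s\Big(\frac{\log p}{n}\Big)^{1/2}+\Big(\frac{\log p}{n}\Big)^{1/4}(sh)^{1/2},\label{eq:liu1}
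\end{align}
provided that the right side of \eqref{eq:liu2} tends to zero. Here $\bm\beta_0\in\mathbb R^p$ is the $s$-sparse target coefficient, $n$ is the total sample size, and $h$ is the largest $\ell_1$ norm of a contrast. Our aim is a simpler proof of this theorem.

\subsection{Error bounds under nonconvex penalties}

\citet{loh2015} bounds the error of a stationary point by passing from the first-order condition to values of the penalty, and from those values back to $\ell_1$ norms. The second passage uses subadditivity and two lemmas, one of which sorts the coordinates by magnitude. A cone condition then gives the $\ell_1$ bound. \citet{liu2024} imports both lemmas, splits the contrasts to bring in $h$, and solves a quadratic inequality. \citet[Theorem 3]{takbiri2026} gives a compact version of the penalty comparison and cone argument for another model. All three require the curvature of the loss to dominate the concavity of the penalty.

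Closest to our method is \citet{feng2019}, which works directly with the derivative of the penalty, under a restricted eigenvalue condition and a bound on the concavity. We share that starting point. Adding a quadratic term to the penalty before measuring its strength resembles the threshold level of \citet{zhang2012}. Completing a square to bound a quadratic error and an $\ell_1$ error together is familiar from the Lasso \citep[Theorem 6.1]{buhlmann2011}.

This paper makes two contributions.
\begin{enumerate}
\item We derive \eqref{eq:liu2} and \eqref{eq:liu1} together from an inequality between real numbers (Lemma~\ref{lem:scalar}). The proof needs no comparison of penalty values, subadditivity, sorting, or cone condition, and it uses no result from the works above.
\item The same proof gives more. The terms in $h$ disappear, and the penalty may have any fixed concavity. The latter improvement comes from one observation: a nonnegative term can be scaled down before it is bounded below, and this scales down the cost of concavity too.
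\end{enumerate}

\section{The Unified Model and Its Error Bounds}

\textbf{Notations:} Vectors and matrices are bold, and their entries are not. The index $k=0$ refers to the target and $k=1,\dots,K$ to the sources in the known set $\mathcal A$, with $K$ fixed. We write $\|\cdot\|_0$ for the number of nonzero entries, and set
\[
n=n_0+\dots+n_K,\qquad r=\sqrt{\log p/n}.
\]

\subsection{$\mathcal A$-UTrans: the estimator}

The data follow the regression models $\bm y_k=\bm X_k\bm\beta_k+\bm\epsilon_k$, with $\bm X_k=(x_{kij})\in\mathbb R^{n_k\times p}$. As usual, the observations are independent and the noise is uncorrelated with the covariates. Stacking the models gives $\bm y=\bm X\bm\theta+\bm\epsilon$, where
\[
\bm X=\begin{bmatrix}
\bm X_1&&&\bm X_1\\
&\ddots&&\vdots\\
&&\bm X_K&\bm X_K\\
&&&\bm X_0
\end{bmatrix},\qquad
\bm\theta=\begin{bmatrix}\bm\beta_1-\bm\beta_0\\ \vdots\\ \bm\beta_K-\bm\beta_0\\ \bm\beta_0\end{bmatrix}\in\mathbb R^{(K+1)p}.
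\]
The estimator $\wh{\bm\beta}_0$ is the last block of a minimizer of
\[
\bm b\longmapsto\frac1{2n}\|\bm y-\bm X\bm b\|_2^2+\sum_j P_\lambda(b_j).
\]
The penalty belongs to the class of \citet{loh2015} and \citet{liu2024}, which contains the Lasso, SCAD and MCP. For constants $L,\tau>0$:
\begin{itemize}
\item (i) $P_\lambda$ is even and vanishes at $0$.
\item (ii) $P_\lambda$ is differentiable away from $0$, with $P_\lambda'(0+)=\lambda L$.
\item (iii) $P_\lambda$ does not decrease on $[0,\infty)$.
\item (iv) $P_\lambda(t)/t$ does not increase on $(0,\infty)$.
\item (v) $P_\lambda(t)+\tau t^2/2$ is convex.
\end{itemize}
Let $\partial P_\lambda(t)=\{P_\lambda'(t)\}$ for $t\ne0$, and $\partial P_\lambda(0)=[-\lambda L,\lambda L]$. We call $\wh{\bm\theta}$ \emph{stationary} if
\begin{equation}\label{eq:kkt}
\bm z:=\frac1n\bm X^\top(\bm y-\bm X\wh{\bm\theta})\quad\text{satisfies}\quad z_j\in\partial P_\lambda(\wh\theta_j)\ \text{ for all }j.
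\end{equation}
Every local or global minimizer is stationary.

\subsection{Theoretical properties of $\mathcal A$-UTrans}

We keep the parameter space of \citet{liu2024},
\[
\Theta(s,h)=\Big\{\bm\theta:\ \|\bm\beta_0\|_0\le s,\ \max_k\|\bm\beta_k-\bm\beta_0\|_0\le Cs,\ \max_k\|\bm\beta_k-\bm\beta_0\|_1\le h\Big\},
\]
and the three conditions imposed there for $0\le k\le K$.
\begin{itemize}
\item C1. The rows of $\bm X_k$ are i.i.d.\ $\mathcal N(\bm 0,\bm\Sigma_k)$.
\item C2. The entries of $\bm\epsilon_k$ are i.i.d., centered, and sub-Gaussian with parameter $\sigma_k^2$.
\item C3. For constants $v_k>0$ and $\tau_k\ge0$, and all $\bm u\in\mathbb R^p$ with $\|\bm u\|_1\ge1$,
\begin{equation}\label{eq:rsc}
\frac1{n_k}\|\bm X_k\bm u\|_2^2\ge v_k\|\bm u\|_2^2-\tau_k\sqrt{\frac{\log p}{n_k}}\,\|\bm u\|_1.
\end{equation}
\end{itemize}
By C1 and C2, there is a constant $B$, depending only on the covariate variances and the $\sigma_k$, such that $E\exp(x_{kij}^2/B)\le2$ and $E\exp(\epsilon_{ki}^2/B)\le2$. Fix $\kappa$ and define $T$ and $a$ by
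\[
0<\kappa\le\frac1{2K+1}\min_{0\le k\le K}\frac{v_kn_k}{n},\qquad
T=\sum_{k=0}^K\tau_k,\qquad a=\min\Big\{1,\frac{\kappa}{2\tau}\Big\}.
\]

\begin{theorem}[$\ell_1/\ell_2$ error bounds]\label{th:main}
Assume (i)--(v), C1, C2 and $0<r\le1$. Let $\lambda=c_1r$ with $c_1\ge2(3B+T)/(aL)$. Outside an event of probability at most $2(K+1)/p$, whenever C3 holds, every stationary point satisfies
\begin{equation}\label{eq:main}
\kappa\|\wh{\bm\theta}-\bm\theta\|_2^2+a\lambda L\|\wh{\bm\theta}-\bm\theta\|_1\le\frac{4\lambda^2L^2}{\kappa}\|\bm\theta\|_0.
\end{equation}
In particular, for $\bm\theta\in\Theta(s,h)$,
\[
\|\wh{\bm\beta}_0-\bm\beta_0\|_2\le\frac{2c_1L\sqrt{1+CK}}{\kappa}\sqrt{\frac{s\log p}{n}},\qquad
\|\wh{\bm\beta}_0-\bm\beta_0\|_1\le\frac{4c_1L(1+CK)}{a\kappa}\,s\sqrt{\frac{\log p}{n}}.
\]
\end{theorem}

Theorem~\ref{th:main} gives \eqref{eq:liu2} and \eqref{eq:liu1} with their second terms deleted. Its requirement $r\le 1$ follows from the original assumption $s\log p/n=o(1)$. We add three comments.

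First, the constants depend on $\kappa$, and hence on the proportions $n_k/n$. The original statement does not display this dependence, but its proof has it. That proof treats $2v'-3\tau/2$ as a positive constant, where $v'$ is of the order $\min_kv_kn_k/n$. \citet{he2024} also notes that the result assumes comparable sample sizes. If the constants are required to be uniform in the proportions, the original statement is false. Appendix B shows this for a small target and for small sources. In particular, the theorem does not give consistency when $n_0$ is fixed and only the sources grow.

Second, both proofs take $c_1$ to be a sufficiently large constant. When $\tau<\frac43\min_kv_kn_k/n$, as the original proof requires, the largest admissible $\kappa$ gives $1/a\le 8(2K+1)/3$. In that range our threshold for $c_1$ depends only on $B$, $T$, $K$ and $L$. For larger $\tau$, Theorem~\ref{th:main} still applies with a larger $c_1$.

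Third, C3 is stronger than it looks. Letting $\bm u$ tend to infinity along rays gives $\bm X_k^\top\bm X_k/n_k\succeq v_k\bm I$, and so $n_k\ge p$. Our proof does not use this consequence. Appendix B applies the same proof under a local form of C3 that allows $p\gg n$.

\section{Broader Impact}

The transfer learning structure enters the proof through one display, \eqref{eq:design}. Any other way of sharing coefficients across data sets can be analyzed by replacing that display. The penalty enters only through Lemma~\ref{lem:scalar}. With $K=0$, the theorem concerns ordinary penalized least squares, where it supports the remark of \citet{loh2015} that their restriction on the concavity does not seem to be necessary.

\section*{Appendix}

Appendix A is the complete proof of Theorem~\ref{th:main}. Appendix B examines the hypotheses and is not used in the proof.

\subsection*{Appendix A: Technical proof}

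\begin{lemma}\label{lem:scalar}
For all real $\theta,d$ and all $z\in\partial P_\lambda(\theta+d)$,
\[
zd+\frac\kappa2d^2\ \ge\ a\lambda L|d|-\frac{2\lambda^2L^2}{\kappa}\,1\{\theta\ne0\}.
\]
\end{lemma}

\noindent\textbf{Proof.}
On $(0,\infty)$, the function $P'_\lambda(t)+\tau t$ is nondecreasing by (v), and $P_\lambda(t)/t$ is nonincreasing by (iv). Both tend to $\lambda L$ at $0$. Together with (iii), this gives
\[
\max\{0,\lambda L-\tau t\}\le P'_\lambda(t)\le P_\lambda(t)/t\le\lambda L .
\]
If $\theta\ne0$, use $|z|\le\lambda L$ and $a\le1$: the left side of the claim exceeds the right side by at least $\frac\kappa2(|d|-2\lambda L/\kappa)^2\ge0$. If $\theta=0$, we may assume $t=|d|>0$. Then $zd=tP'_\lambda(t)$, and the claim follows from
\begin{equation}\label{eq:slope}
P'_\lambda(t)\ge aP'_\lambda(t)\ge a\lambda L-a\tau t\ge a\lambda L-\frac\kappa2t.
\end{equation}
\hfill$\blacksquare$

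\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:main}}

\smallskip
\emph{The noise.} Each $Z=x_{kij}\epsilon_{ki}/B$ is centered. It satisfies $Ee^{|Z|}\le2$, by $|x\epsilon|\le(x^2+\epsilon^2)/2$ and convexity of the exponential. Since $r\le1$, the exponential series gives
\[
Ee^{\pm rZ}\le1+r^2E(e^{|Z|}-1)\le e^{r^2}.
\]
Each entry of $\bm X^\top\bm\epsilon/B$ is a sum of at most $n$ independent such variables. By Markov's inequality, it exceeds $3nr$ in absolute value with probability at most $2e^{nr^2-3nr^2}=2p^{-2}$. Hence $\|\bm X^\top\bm\epsilon/n\|_\infty\le3Br$ with probability at least $1-2(K+1)/p$. We work on this event.

\smallskip
\emph{The design.} Inequality \eqref{eq:rsc} holds for all $\bm u$: if $0<\|\bm u\|_1<1$, apply it to $\bm u/\|\bm u\|_1$ and use $\|\bm u\|_1^2\le\|\bm u\|_1$. Let $\bm\Delta=\wh{\bm\theta}-\bm\theta$ have blocks $\bm\Delta_1,\dots,\bm\Delta_K,\bm\Delta_0$. Put $\bm u_0=\bm\Delta_0$ and $\bm u_k=\bm\Delta_k+\bm\Delta_0$ for $k\ge1$. Then $\|\bm u_k\|_1\le\|\bm\Delta\|_1$ and $\|\bm\Delta_k\|_2^2\le2\|\bm u_k\|_2^2+2\|\bm u_0\|_2^2$, so
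\begin{equation}\label{eq:design}
\begin{aligned}
\frac1n\|\bm X\bm\Delta\|_2^2=\frac1n\sum_{k=0}^K\|\bm X_k\bm u_k\|_2^2
&\ge(2K+1)\kappa\sum_{k=0}^K\|\bm u_k\|_2^2-Tr\|\bm\Delta\|_1\\
&\ge\kappa\|\bm\Delta\|_2^2-Tr\|\bm\Delta\|_1.
\end{aligned}
\end{equation}

\emph{The sum over coordinates.} Taking the inner product of \eqref{eq:kkt} with $\bm\Delta$ gives
\begin{equation}\label{eq:inner}
\frac1n\|\bm X\bm\Delta\|_2^2+\bm z^\top\bm\Delta=\frac1n\bm\epsilon^\top\bm X\bm\Delta\le3Br\|\bm\Delta\|_1.
\end{equation}
Sum Lemma~\ref{lem:scalar} over the triples $(\theta_j,\Delta_j,z_j)$, and then use \eqref{eq:design}, \eqref{eq:inner} and the choice of $c_1$:
\begin{align*}
\frac\kappa2\|\bm\Delta\|_2^2+a\lambda L\|\bm\Delta\|_1-\frac{2\lambda^2L^2}{\kappa}\|\bm\theta\|_0
&\le\kappa\|\bm\Delta\|_2^2+\bm z^\top\bm\Delta\\
&\le(3B+T)r\|\bm\Delta\|_1\le\frac{a\lambda L}2\|\bm\Delta\|_1.
\end{align*}
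This is \eqref{eq:main}. The two stated bounds follow because $\wh{\bm\beta}_0-\bm\beta_0$ is a block of $\bm\Delta$, and $\|\bm\theta\|_0\le(1+CK)s$ on $\Theta(s,h)$.
\hfill$\blacksquare$

\subsection*{Appendix B: Additional results}

In the first two items, $s=C=1$, and C3 is taken with $v_k=1/2$ and $\tau_k=0$. We write $\bm e_1$ for the first basis vector and $\bm 1$ for the vector of ones.

\paragraph{A small target.}
No estimator satisfies \eqref{eq:liu2} or \eqref{eq:liu1} with constants independent of $n_0/n$. We use Le Cam's two-point method; see \citet{li2022} for minimax lower bounds of this kind.

Take $K=1$, $n_0=p^3$, $n_1=p^4$, identity covariances, and independent standard normal noise. Since $E\|\bm X_k^\top\bm X_k/n_k-\bm I\|_F^2=p(p+1)/n_k$, condition C3 holds with probability $1-O(1/p)$. Let $h=1/(2\sqrt{n_0})$, $\bm\beta_1=\bm e_1$ and $\bm\beta_0=(1\pm h)\bm e_1$. The two laws of the data have Kullback--Leibler divergence $2n_0h^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus every estimator has $\ell_2$ error, and hence $\ell_1$ error, at least $h$ with probability at least $1/4$ under one of them. But $r/h\to0$ as $p\to\infty$, so both claimed rates equal $r+\sqrt{rh}=o(h)$.

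\paragraph{Small sources.}
Even when $n_0/n\to1$, the constant in \eqref{eq:liu1} cannot be independent of the source proportions. Take the Lasso with any fixed $c_1>0$, no noise, and $K=4$. For $1\le k\le4$, let
\[
n_k=N,\qquad n_0=4(p+1)N,\qquad \rho=n_0/n,\qquad\bm\Sigma_0=\bm I,\qquad\bm\Sigma_k=\bm I+\bm1\bm1^\top .
\]
Let $\bm\beta_0=\lambda\bm e_1$ and $\bm\beta_k-\bm\beta_0=h\bm e_1$, where $h=(2p+4)\lambda/\rho$.

First replace the sample covariances by the $\bm\Sigma_k$. The objective is then strictly convex. We claim that its minimizer has zero contrast blocks and last block $\bm\beta_0+\bm w$, where $\bm w=(\lambda/\rho)(2\bm e_1+\bm1/2)$. Indeed, the blocks of $\bm z$ at this point are
\[
\bm z_k=\frac{\rho}{4(p+1)}\bm\Sigma_k(h\bm e_1-\bm w)=\lambda\Big(\frac12\bm e_1+\frac38\bm1\Big),\qquad
\bm z_0=\sum_{k=1}^4\bm z_k-\rho\bm w=\lambda\bm1,
\]
and these satisfy \eqref{eq:kkt}. Note that $\|\bm w\|_1\ge p\lambda/2$.

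After the parameter is divided by $\lambda$, the actual problem depends on $N$ only through the sample covariances. For fixed $p$ these converge to the $\bm\Sigma_k$, and the minimizer is continuous in them at this positive definite limit. We can therefore choose $N=N(p)$ so that $p\lambda\to0$ and, with probability at least $1-1/p$, both C3 and $\|\wh{\bm\beta}_0-\bm\beta_0\|_1\ge p\lambda/4$ hold. The right sides of \eqref{eq:liu2} and \eqref{eq:liu1} are only $O(\lambda\sqrt p)$.

\paragraph{Designs with $p\gg n$.}
Suppose that \eqref{eq:rsc} holds only for $\|\bm u\|_2\le2$. Appendix A uses it only at the vectors $\bm u_k$, so \eqref{eq:main} still holds for every stationary point with $\|\bm\Delta\|_2\le1$.

For the Lasso, this restriction is automatic once $2\lambda\sqrt{\|\bm\theta\|_0}<\kappa$. Indeed, for $0<t\le1$, the conclusion of Lemma~\ref{lem:scalar} and the inequality between the two ends of \eqref{eq:inner} remain true with $t\bm\Delta$ in place of $\bm\Delta$ and the same $\bm z$. If $\|\bm\Delta\|_2>1$, the unit vector $\bm\Delta/\|\bm\Delta\|_2$ would therefore obey the bound \eqref{eq:main}, which is impossible.

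This local condition follows from C1 when $\bm\Sigma_k$ is positive definite. Theorem 1 of \citet{raskutti2010} states that, for universal $c,c'>0$ and with probability at least $1-c'e^{-cn_k}$,
\[
\frac{\|\bm X_k\bm u\|_2}{\sqrt{n_k}}\ge\frac14\|\bm\Sigma_k^{1/2}\bm u\|_2-9\omega_k\sqrt{\frac{\log p}{n_k}}\|\bm u\|_1\quad\text{for all }\bm u,
\]
where $\omega_k^2=\max_j(\bm\Sigma_k)_{jj}$. Put $v_k=\lambda_{\min}(\bm\Sigma_k)/16$. Apply $x^2\ge2xy-y^2$ with $x$ the left side and $y=\sqrt{v_k}\|\bm u\|_2$. This gives \eqref{eq:rsc} for $\|\bm u\|_2\le2$, with $\tau_k=36\omega_k\sqrt{v_k}$.

\paragraph{Contrasts that are not sparse.}
The bound \eqref{eq:liu2} also holds without the constraint $\|\bm\beta_k-\bm\beta_0\|_0\le Cs$. In the setting of Lemma~\ref{lem:scalar},
\[
zd+\frac\kappa2d^2\ge\frac{a\lambda L}2|d|-2\lambda L|\theta|.
\]
For $|d|\le|\theta|$, this follows from $|z|\le\lambda L$. Otherwise $\theta+d$ has the sign of $d$, and $t=|\theta+d|\le2|d|$. By \eqref{eq:slope}, the left side is then at least $|d|\{P_\lambda'(t)+\kappa t/2\}/2\ge a\lambda L|d|/2$. Use this inequality on the contrast coordinates and Lemma~\ref{lem:scalar} on the others, and double the threshold for $c_1$. The last step of Appendix A becomes
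\[
\kappa\|\bm\Delta\|_2^2+\frac{a\lambda L}{2}\|\bm\Delta\|_1\le\frac{4\lambda^2L^2s}{\kappa}+4\lambda LKh,
\]
which implies \eqref{eq:liu2}.

\end{document}
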